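# The Price of Downsampling for Equitable Dialogue with Several Protected Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn equitable dialogue from a biased corpus is to discard examples until the protected attributes are balanced. Sicilia and Alikhani (2023) conjecture that this can be less data-efficient than leaving the corpus alone. We determine its cost for any number of attributes. We measure worst-case excess test divergence over finite model classes, against a goal that balances all attributes at once. We assume that such a goal exists and that the joint attribute frequencies are known.

At high accuracy, on the worst corpus, downsampling needs $\Theta(\Pi)$ times as much data as the best method. Here $1/\Pi$ is the smallest positive entry of a vertex of the polytope of balanced distributions. For attributes with $q_1\ge\dots\ge q_k$ categories, we prove

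$$\Pi=\left[q_1\binom{(q_2-1)+\dots+(q_k-1)}{q_2-1,\ \dots,\ q_k-1}\right]^{\Theta(1)}.$$

The price is 2 for one or two binary attributes, but exponential in $q$ for three attributes with $q$ categories each. The same number settles a worst-case form of the conjecture: unaugmented training can beat downsampling by more than a constant factor down to errors of order $1/\Pi$, and no further.

## 1 Introduction

Dialogue corpora represent some groups far more often than others, and generators can inherit this imbalance. Sicilia and Alikhani (2023) show that a generator is nearly equitable if its *test divergence* from a balanced, equitable goal is small. For one binary attribute whose rarer value has frequency $\beta$, they also bound this divergence using the biased corpus, at the cost of a factor $1/(2\beta)$. They conjecture that balancing the corpus can be less data-efficient than training on it directly, particularly with several attributes, and they leave the comparison open (their Appendix A.2.2).

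Other theory points the opposite way. For two groups, downsampling is minimax optimal in several nonparametric classification problems (Chatterji et al., 2022). A deployed system, however, may have to protect gender, race and religion together. Removing a dialogue to correct one attribute then disturbs the others.

We show that one number $\Pi$, which depends only on how many categories each attribute has, governs this interaction. Our setting is worst-case learning over a finite class, with known attribute frequencies that admit a jointly balanced goal. Our contributions are as follows:

1. We give matching upper and lower bounds for unaugmented training, for downsampling and, at large sample sizes, for the best possible method (Thm. 3.1).
2. We show that $\Pi$ is the exact constant relating the parameters in these bounds (Thm. 3.2). This decides when the conjecture holds in our setting (Cor. 3.3).
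3. We determine $\log\Pi$ up to universal constants for every collection of attributes. We also find $\Pi$ exactly for two attributes, and the leading constant of $\log\Pi$ for many attributes of equal size (Thm. 3.4). This is our main result.
4. We show that giving up exact balance does not remove the cost. With three attributes, over an exponentially long range of sample sizes $m$, unweighted training on any subset chosen from the attribute labels can have error of order $m^{-1/3}$, while reweighting achieves $m^{-1/2}$ (Thm. 3.5).

We review background in §2, state the results in §3, work through an example in §4, and conclude in §5. Appendix A contains the proofs.

## 2 Background and Related Work

### 2.1 Learning Theory for Dialogue

We use the framework of Sicilia and Alikhani (2022, 2023), extended to several attributes. The symbols $\lesssim,\gtrsim,\asymp,O,\Theta(\cdot)$ hide only universal constants.

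**Protected Attributes.** There are $k$ attributes, with $q_1\ge\dots\ge q_k\ge2$ categories. A dialogue context $C$ determines a **profile** $A\in\mathcal A=\prod_i\{0,\dots,q_i-1\}$. The human distribution $\mathbb H$ of contexts and dialogues $(C,D)$ has profile law $p$.

**Goal Distribution.** A law $g$ on $\mathcal A$ is **balanced** if each of its $k$ marginals is uniform. Balanced laws form a polytope $\mathcal B$, an axial multi-index transportation polytope. Let $\mathcal B_p$ consist of those supported within the support of $p$. We always assume $\mathcal B_p\neq\emptyset$. Each $g\in\mathcal B_p$ defines a goal

$$\mathbb G_g=\sum_a g(a)\,\mathbb H(\cdot\mid A=a).$$

Only the profile frequencies change. In the terminology of Sicilia and Alikhani, $\mathbb H$ is context-aware and preserves context with respect to the profile.

**Test Divergence.** For a test $h$ with values in $[0,1]$ and a generator $\mathbb P_\theta$, define

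$$\mathbf{TD}_g(\theta)=\mathbf E\,|h(D,A)-h(\hat D,A)|,\qquad (C,D)\sim\mathbb G_g,\quad \hat D\sim\mathbb P_\theta(C),$$

where $D$ and $\hat D$ are independent given $C$.

**Tasks.** A **task** consists of $\mathbb H$, $h$, and a class $\Theta$ of at most $2^d$ generators, where $d\ge1$ is an integer. We require the mean human score to be the same for all profiles, so that every goal $\mathbb G_g$ is equitable. This requirement strengthens our lower bounds, and our upper bounds do not use it.

Under $\mathbb G_g$, a category of attribute $i$ and its complement both have mass at least $1/q_i$. So the generator's score parity gap between them is at most $q_i\mathbf{TD}_g(\theta)$.

### 2.2 Related Works on Balancing

Chatterji et al. (2022) prove that undersampling is minimax optimal for Lipschitz classification with two groups, under label shift or low-overlap covariate shift. Cortes et al. (2010) analyze importance weighting through the second moment of the weights. Harding et al. (2026) give minimax bounds for learning from biased sources with a fixed target. Our Thm. 3.1 uses standard techniques from this literature, adapted to a learner that chooses its own goal.

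Block and Polyanskiy (2023) characterize approximate rejection sampling for general pairs of distributions and compare it with importance sampling. We use their truncation idea in Thm. 3.5. Our contribution there is to show that the resulting loss already arises from balancing three attributes. The quantities $\alpha$ and $\rho$ below are population analogues of the objectives in cardinality matching (Zubizarreta et al., 2014) and stable balancing weights (Zubizarreta, 2015).

Exponential behavior in three-index problems is a known phenomenon (Füredi, 1992; De Loera and Onn, 2006). Titova and Shevchenko (2013) estimate minors of multi-index constraint matrices with equal index ranges. Alon and Vu (1997), extending Håstad (1994), construct ill-conditioned 0/1 matrices and apply them to regular hypergraphs. For binary attributes, our growth rate is essentially a consequence of their theorem. To our knowledge, the exact price in Thm. 3.2 and the multinomial law in Thm. 3.4 are new.

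## 3 Formalizing the Price of Downsampling

### 3.1 Formal Definitions for Data Efficiency

**Definition 3.1** (Method). A method receives $m$ i.i.d. examples from $\mathbb H$ and works in two possibly randomized stages.

1. Using only $p,d,m$ and the sampled profiles, it announces a goal $g\in\mathcal B_p$ and keeps a subset $J$ of the examples.
2. Using also $h$, $\Theta$ and the kept examples, it returns a generator $\hat\theta$, which need not belong to $\Theta$.

Its **risk** is the supremum of $\mathbf E[\mathbf{TD}_g(\hat\theta)-\min_{\theta\in\Theta}\mathbf{TD}_g(\theta)]$ over tasks with profile law $p$.

We compare the infimal risks in four families.

| Risk | Kept examples | Second stage |
|---|---|---|
| $R_{\rm none}$ | All | Minimize empirical test divergence over $\Theta$ |
| $R_{\rm down}$ | Expected profile counts are proportional to a balanced law | Arbitrary |
| $R_{\rm sub}$ | Arbitrary | Minimize unweighted empirical test divergence over $\Theta$ |
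| $R_{\rm all}$ | Arbitrary | Arbitrary |

The downsampling family includes both rejection sampling and the selection of an exactly balanced subset.

**Definition 3.2** (Corpus Parameters). With $g$ ranging over $\mathcal B_p$, let

$$\tau=\min_g\mathrm{TV}(p,g),\qquad \alpha=\max\{\lambda:\lambda g\le p\text{ for some }g\},\qquad \frac1\rho=\min_g\sum_{a:\,p(a)>0}\frac{g(a)^2}{p(a)}.$$

Thus $\tau$ is the total variation distance to balance, $\alpha$ is the largest fraction that downsampling can keep, and $\rho m$ is the best effective sample size under reweighting. For one binary attribute, $\alpha=2\beta$.

**Definition 3.3** (Price). Let

$$\Pi=\max\{1/v(a):\ v\text{ is a vertex of }\mathcal B,\ v(a)>0\}.$$

### 3.2 Comparing Methods with Learning Theory

**Theorem 3.1.** *For all $d,m\ge1$,*

$$R_{\rm none}\asymp\min\Big\{1,\ \tau+\sqrt{\tfrac dm}\Big\},\qquad R_{\rm down}\asymp\min\Big\{1,\sqrt{\tfrac d{\alpha m}}\Big\},\qquad R_{\rm all}\lesssim\sqrt{\tfrac d{\rho m}}.$$

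*Reweighting achieves the last bound. If $m\ge\Pi^2d/\rho$, then also $R_{\rm all}\gtrsim\sqrt{d/(\rho m)}$.*

**Theorem 3.2.** *Every $p$ with $\mathcal B_p\ne\emptyset$ satisfies*

$$\alpha\le\rho\le\Pi\alpha\qquad\text{and}\qquad\tau\le1-\alpha\le\Pi\tau.$$

*For every $q_1,\dots,q_k$, neither occurrence of $\Pi$ can be replaced by a smaller number.*

So $\Pi$ has two interpretations. It is the largest advantage of reweighting over discarding. It is also the largest amount of data that one unit of imbalance can force us to discard.

**Corollary 3.3.** *There are universal constants $c_0,C_0>0$ such that the following hold.*

1. *$\sup_p\limsup_{m\to\infty}(R_{\rm down}/R_{\rm all})^2\asymp\Pi$.*
2. *If $R_{\rm none}\le c_0/\Pi$, then $R_{\rm down}\le C_0R_{\rm none}$.*
3. *For every $m\ge\Pi^2d$, some $p$ has $R_{\rm none}\le C_0/\Pi$ and $R_{\rm down}\ge c_0$.*

**Takeaways.** The conjectured advantage of unaugmented training has a threshold.

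> *In worst-case risk, leaving the corpus alone can substantially beat downsampling at errors of order $1/\Pi$, but not at much smaller errors.*

### 3.3 The Size of the Price

Define the multinomial coefficient

$$K=\frac{\big(\sum_{i\ge2}(q_i-1)\big)!}{\prod_{i\ge2}(q_i-1)!}.$$

It omits the largest attribute, and it equals 1 when $k\le2$.

**Theorem 3.4.**

1. *If $k=1$, then $\Pi=q_1$. If $k=2$, then $\Pi=\operatorname{lcm}(q_1,q_2)$.*
2. *If $k\ge3$, then $\Pi\ge q_12^{\lfloor q_3/4\rfloor}$.*
3. *If all $q_i$ equal $q$, then $\ln(\Pi/q)=(\tfrac12+o(1))(q-1)k\ln k$ as $k\to\infty$, uniformly in $q$.*
4. *There is a universal $c_1>0$ such that, for all $k$ and all $q_1\ge\dots\ge q_k\ge2$,*

$$(q_1K)^{c_1}\le\Pi\le\operatorname{lcm}(q_1,\dots,q_k)\,K\le(q_1K)^2.$$

The upper bound counts the terms in a determinant expansion. The lower bound combines three ways of forcing a tiny entry in a balanced law. Three attributes can halve a weight repeatedly. Many attributes can simulate a chain of ill-conditioned matrices. Finally, two large attributes can form long paths, each of which divides a weight by a large factor.

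**Takeaways.** For one or two binary attributes, $\Pi=2$. No method then improves on downsampling by more than a constant factor at large sample sizes. For attributes with $q$ categories each, the picture is as follows.

> *The second attribute does not raise the price of downsampling. The third makes it exponential in $q$.*

### 3.4 Learning without Exact Balance

A practitioner might accept some imbalance in order to keep more data. The risk $R_{\rm sub}$ allows every such compromise based on the profiles, including keeping everything.

**Theorem 3.5.** *We always have $R_{\rm sub}\lesssim(d/(\rho m))^{1/3}$. Conversely, take three attributes with $q\ge3$ categories each, and suppose*

$$q^3\le m/d\le q^3\,8^{\lfloor(q-1)/2\rfloor}.$$

*Then some $p$ has $\rho\ge1/2$ and $R_{\rm sub}\asymp(d/m)^{1/3}$, whereas $R_{\rm all}\lesssim(d/m)^{1/2}$.*

**Takeaways.** Sicilia and Alikhani reduce equity to human-likeness on augmented data. If augmentation means selecting examples by their attributes, this reduction can lose in the exponent of the sample size.

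## 4 A Worked Example

**A Rigid Goal.** Take three attributes with $q\ge3$ categories, and let $n=\lfloor(q-1)/2\rfloor$. Consider the profiles

$$r_j=(2j,2j+1,2j+1)\quad(0\le j<n),\qquad r_n=(2n,0,0),$$

$$s_j=(2j-1,2j,0),\qquad s'_j=(2j-1,0,2j)\qquad(1\le j\le n).$$

Give each profile with index $j$ mass $2^{-j}/q$. The three marginals agree. They equal $1/q$ on category 0 and are at most $1/q$ elsewhere. Fill each remaining category $c$ using the profile $(c,c,c)$. This gives a balanced law $v$.

No other balanced law $g$ is supported on these profiles. Category 0 of the first attribute forces $g(r_0)=1/q$. Category $2j$ forces $g(r_j)=g(s_j)=g(s_j')$. Category $2j-1$ forces $g(s_j)+g(s_j')=g(r_{j-1})$. These equations determine all masses, so $v$ is a vertex.

**A Nearly Balanced Corpus.** Let $v$ be any vertex, let $v(a_0)=\gamma>0$, and let $0<x<1$. Set $p(a_0)=x\gamma$, and multiply the other entries of $v$ by $(1-x\gamma)/(1-\gamma)$. A vertex is determined by its support, so $\mathcal B_p=\{v\}$. Direct calculation gives

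$$\alpha=x,\qquad\tau=(1-x)\gamma,\qquad\frac1\rho=\frac\gamma x+\frac{(1-\gamma)^2}{1-x\gamma}.\tag{1}$$

In particular, $x=\gamma$ gives $\rho=(1+\gamma)/2$.

**Interpretation.** Take $q=9$, $a_0=r_4$ and $x=\gamma=1/144$. Every category frequency is within 0.7 percentage points of its target, and reweighting preserves more than half of the effective sample size. Yet downsampling must discard over 99% of the data. With two nine-category attributes and the same $\tau$, Thm. 3.2 limits the loss to 6.25%.

## 5 Conclusions

In our setting, the worst-case cost of balancing by downsampling is set by the smallest positive entry of a vertex of the balanced polytope. We determined this entry up to a constant power for all collections of attributes. The result extends the known optimality of downsampling to two binary attributes, shows how quickly it fails beyond them, and identifies the error level at which the conjecture of Sicilia and Alikhani stops holding.

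## Limitations

Our comparisons are worst-case over tasks. The lower bounds concern test divergence, not the parity gap itself. The upper bounds assume that $p$ is known, so they exclude any cost of estimating it. We use one jointly balanced goal, whereas Sicilia and Alikhani evaluate their experiments on a separate goal for each attribute. Our results therefore neither explain nor contradict those experiments. We do not cover synthetic augmentation, or subset selection that reads the dialogues. We have not optimized $c_1$.

## Ethics Statement

A distribution can balance every attribute while omitting an intersectional group entirely. Efficient learning of a balanced goal is therefore not evidence that every group is served well.

## A Proofs and Additional Technical Discussion

We begin with Thm. 3.2, since the proof of Thm. 3.1 uses it.

### A.1 Proof of Thm. 3.2

If $\alpha g\le p$, then $\sum g^2/p\le1/\alpha$ and $\mathrm{TV}(p,g)\le1-\alpha$. This proves $\alpha\le\rho$ and $\tau\le1-\alpha$.

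**Reweighting.** Let $g^*$ attain $\rho$. Put $f=\rho g^*/p$ on the support of $p$, and $f=0$ elsewhere. We claim that

$$\mathbf E_gf\ge1\ \text{ for all }g\in\mathcal B_p,\qquad\mathbf E_pf^2=\rho,\qquad0\le f\le\Pi.\tag{2}$$

First-order optimality gives $\mathbf E_gf\ge\mathbf E_{g^*}f=1$, and the second identity follows from the definition.

For the third, write $g^*$ as a convex combination of vertices with positive coefficients. These vertices lie in $\mathcal B_p$. Their values $\mathbf E_vf$ are at least 1 and average to 1, so they all equal 1. If $f(a)>0$, one of them has $v(a)>0$. Hence $f(a)\le1/v(a)\le\Pi$.

It follows that $(\rho/\Pi)g^*\le p$, so $\rho\le\Pi\alpha$.

**Distance to Balance.** Let $g$ attain $\tau$, with vertex decomposition $g=\sum_v\lambda_vv$. On its support put $\delta=(1-p/g)_+$, so that $\mathbf E_g\delta=\tau$. Let $\delta_v$ be the maximum of $\delta$ on the support of $v$. Then $\delta_v\le\Pi\,\mathbf E_v\delta$, and

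$$\sum_v\lambda_v(1-\delta_v)v\le(1-\delta)g\le p.$$

The left side is a multiple of a balanced law and has mass at least $1-\Pi\tau$. Thus $1-\alpha\le\Pi\tau$.

**Sharpness.** Apply (1) with $\gamma=1/\Pi$. Then $(1-\alpha)/\tau=\Pi$, and $\rho/\alpha\to\Pi$ as $x\to0$. ∎

### A.2 Proof of Thm. 3.1 and Cor. 3.3

**Upper Bounds.** Take $n$ i.i.d. examples, losses in $[0,1]$, and weights $w(A)\ge0$. The weighted empirical minimizer over at most $2^d$ models has expected excess weighted loss

$$O\big(\sqrt{d\,\mathbf E[w^2]/n}\big).\tag{3}$$

This is the standard consequence of symmetrization, Massart's lemma and Jensen's inequality (Shalev-Shwartz and Ben-David, 2014, Ch. 26).

For $R_{\rm all}$, announce $g^*$ and use $w=g^*/p$. For $R_{\rm none}$, announce a goal attaining $\tau$ and use $w=1$. Replacing $p$ by that goal changes each test divergence by at most $\tau$.

For $R_{\rm down}$, announce $g$ with $\alpha g\le p$. Keep each example independently with probability $\alpha g(A)/p(A)$. Given their number, the kept examples are i.i.d. from $\mathbb G_g$. Since $|J|$ is binomial, $\mathbf E[1/(|J|+1)]\le1/(\alpha m)$. Now apply (3) and Jensen's inequality, bounding the excess by 1 when $J$ is empty.

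**Lower Bounds.** We use a form of Assouad's argument.

**Lemma A.1.** *Let $f\ge0$ satisfy $\mathbf E_gf\ge1$ for all $g\in\mathcal B_p$. Let $b>0$ satisfy $bf\le1/4$. Every method has risk at least*

$$\frac b2\,\mathbf{Pr}\Big(32b^2\sum_{t\in J}f(A_t)^2\le d\Big).$$

*Proof.* Contexts are triples $(a,j,\xi)$ with independent coordinates. Here $a\sim p$, $j$ is uniform on $\{1,\dots,d\}$, and $\xi$ is a uniform sign. Dialogues are bits, and $h(D,A)=D$. For $\sigma\in\{\pm1\}^d$, let

$$\mathbf{Pr}(D=1\mid a,j,\xi)=\tfrac12+bf(a)\sigma_j\xi.$$

The mean score is $1/2$ for every profile. Model $\theta\in\{\pm1\}^d$ outputs 1 exactly when $\theta_j\xi=1$. Model $\sigma$ is optimal at every context. The excess loss of any generator at a context is $2bf(a)$ times its probability of disagreeing with model $\sigma$.

Condition on the profiles and the first stage. Their law does not depend on $\sigma$, and they fix $g$ and $J$. For $0\le x\le1/4$,

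$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+x)\,\|\,\mathrm{Ber}(\tfrac12-x)\big)=2x\ln\frac{1+2x}{1-2x}\le16x^2.$$

Flipping one $\sigma_j$ therefore changes the law of the kept data by KL divergence at most $(16b^2/d)\sum_{t\in J}f(A_t)^2$. On the stated event, Pinsker's inequality bounds the total variation by $1/2$. Averaged over $\sigma$, the disagreement probability at each context is then at least $1/4$. The average excess is at least $(b/2)\mathbf E_gf\ge b/2$. ∎

A downsampling method has $\mathbf E|J|\le\alpha m$, because its expected counts are a multiple of a balanced law and are at most $mp$. Use Markov's inequality and the lemma with $f=1$ and $b=\min\{1/4,\sqrt{d/(64\alpha m)}\}$. This gives the lower bound on $R_{\rm down}$. The same argument gives $R_{\rm none}\gtrsim\min\{1,\sqrt{d/m}\}$.

For $R_{\rm all}$, take $f$ from (2) and $b=\sqrt{d/(64\rho m)}$. The assumption on $m$ gives $bf\le1/4$. The sum in the lemma has mean at most $\rho m$, so the event has probability at least $1/2$.

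It remains to show $R_{\rm none}\gtrsim\tau$. This already follows if $m\tau^2<1$, so assume otherwise. By the minimax theorem, some $\phi:\mathcal A\to[0,1]$ satisfies $\mathbf E_g\phi-\mathbf E_p\phi\ge\tau$ for every $g\in\mathcal B_p$. Let humans always score 0. Take two models, with scores $\phi(A)$ and $\mathbf E_p\phi+\tau/2$. By Hoeffding's inequality, empirical minimization selects the first with probability at least $1-e^{-1/2}$. Its excess is at least $\tau/2$ for every goal. ∎

**Proof of Cor. 3.3.** Part 1 follows from Thm. 3.1 and $\sup_p\rho/\alpha=\Pi$. In part 2, a sufficiently small $c_0$ forces $\tau\le1/(2\Pi)$. Then $\alpha\ge1/2$, and Thm. 3.1 applies. For part 3, use (1) with $\gamma=1/\Pi$ and $x=d/m$. Then $\alpha m=d$ and $\tau+\sqrt{d/m}\le2/\Pi$. ∎

### A.3 Proof of Thm. 3.4

Let $\mathbf 1_{i,c}$ be the unit vector indexed by category $c$ of attribute $i$, and put $\mu(a)=\sum_i\mathbf 1_{i,a_i}$. A law $g$ is balanced when $\sum_ag(a)\mu(a)$ has entry $1/q_i$ at every $(i,c)$. It is a vertex when, in addition, the vectors $\mu(a)$ on its support are independent. Every entry of a balanced law is at most $1/q_1$, so $\Pi\ge q_1$.

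#### A.3.1 Upper Bounds and Two Attributes

Let $\ell=\operatorname{lcm}(q_1,\dots,q_k)$. For a vertex $v$, form the matrix with columns $\mu(a)$, $v(a)>0$. Delete the redundant rows $(i,0)$ for $i\ge2$. The rows of attribute 1 are nonzero and have disjoint supports, so they extend to a row basis. This gives an invertible square matrix $B$, with $n_i\le q_i-1$ rows from each attribute $i\ge2$. Since $\ell Bv$ is integral, Cramer's rule gives

$$v(a)\ge\frac1{\ell\,|\det B|}\qquad\text{whenever }v(a)>0.\tag{4}$$

For each category of attribute 1, choose one column containing it and subtract that column from the others containing it. Expand along the rows of attribute 1. The remaining matrix has the same absolute determinant, and its columns are restrictions of differences $\mu(a)-\mu(a')$.

Within the rows of any one attribute, each column now has at most one $+1$, at most one $-1$, and zeros elsewhere. Such a matrix is totally unimodular. Every term in the Laplace expansion along these row blocks therefore lies in $\{0,\pm1\}$. Counting terms gives

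$$|\det B|\le\frac{(n_2+\dots+n_k)!}{n_2!\cdots n_k!}\le K.$$

Thus $\Pi\le\ell K$. Writing $K$ as a product of binomial coefficients shows $K\ge\prod_{i\ge3}q_i$. Hence $\ell\le q_1^2K$, which completes the upper bounds in part 4.

If all $q_i=q$, then $B$ has order at most $k(q-1)+1$ and columns of length at most $\sqrt k$. Hadamard's inequality and (4) give $\Pi\le q\,k^{(k(q-1)+1)/2}$. This is the upper bound in part 3.

Part 1 is immediate for $k=1$. For $k=2$, take $U$ uniform on $[0,1)$ and consider the law of $(\lfloor q_1U\rfloor,\lfloor q_2U\rfloor)$. Its bipartite support graph is a forest, so it is a vertex. By Bézout's identity, some multiple of $1/q_1$ and some multiple of $1/q_2$ in $[0,1]$ are exactly $1/\ell$ apart. The interval between them gives an entry $1/\ell$. Hence $\Pi=\ell$.

#### A.3.2 Two Tools for Lower Bounds

Fix a balanced law $g_0$, called the **background**. Let $V$ be the span of the vectors $\mu(a)$ on its support.

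**Lemma A.2.** *Let $a^1,\dots,a^n$ be profiles, with $n\ge2$. Suppose the solutions $z$ of $\sum_lz_l\mu(a^l)\in V$ form a line spanned by a strictly positive vector $w$. Then*

$$\Pi\ge q_1\frac{\max_lw_l}{\min_lw_l}.$$

*Proof.* The hypothesis implies that the profiles are distinct and lie outside the support of $g_0$. Write $\sum_lw_l\mu(a^l)=\sum_au_a\mu(a)$, with $u$ supported within the support of $g_0$. For small $t>0$, the vector $g_0+t(w-u)$ is a balanced law.

Some vertex $v$ in a convex decomposition of this law has $v(a^1)>0$. Its marginal vector equals that of $g_0$, and so belongs to $V$. Therefore $(v(a^l))_l$ is a positive multiple of $w$. Its largest entry is at most $1/q_1$, which proves the claim. ∎

Let $\chi(n)\ge1$ be the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with 0/1 entries. Alon and Vu (1997) prove that

$$\chi(n)=n^{(1/2+o(1))n}.\tag{5}$$

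**Lemma A.3.** *Let vectors $y_{c,l}$, for $1\le c\le r$ and $1\le l\le n_c$, be independent modulo $V$, where every $n_c\ge3$. Suppose each of the following is congruent modulo $V$ to some $\mu(a)$:*

- *$\pm\sum_{l\in S}y_{c,l}$, for every $c$ and every $S\subseteq\{1,\dots,n_c\}$;*
- *$y_{c,1}+y_{c+1,2}$, for every $c<r$.*

*Then $\Pi\ge q_1\prod_c\chi(n_c-2)$.*

*Proof.* Fix a level $c$ and put $n=n_c-2$. Choose a 0/1 matrix $M$ and indices $i,j$ such that $z=M^{-1}e_j$ has $|z_i|=\chi(n)$. List $e_j$ together with the signed columns $u_l=-\operatorname{sgn}(z_l)M_l$ for which $z_l\ne0$. Up to scaling, this list has one linear relation, with positive weights $1$ and $|z_l|$.

Add two coordinates and modify the list as follows.

- If $u_i\le0$, replace it by $u_i-e_{n+2}$ and append $e_{n+2}$.
- If $u_i\ge0$, replace it by $u_i+e_{n+1}$ and append both $-e_{n+1}-e_{n+2}$ and $e_{n+2}$.

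Every listed vector is a 0/1 vector or the negative of one. The relation remains unique up to scaling and positive. In it, $e_{n+2}$ has $\chi(n)$ times the weight of $e_j$.

Identify the coordinates with the $y_{c,l}$ so that $e_j=y_{c,1}$ and $e_{n+2}=y_{c,2}$. Combine the lists from all levels, replacing each pair $y_{c,1},y_{c+1,2}$ by its sum. Any relation modulo $V$ restricts on each level to a multiple of that level's relation. The shared vectors tie these multiples together. The combined relation is thus unique up to scaling and positive, and two of its weights have ratio $\prod_c\chi(n_c-2)$. Apply Lemma A.2. ∎

**Equal Attributes.** Suppose all $q_i=q$ and $k\ge4$. Let $g_0$ be uniform on the profiles $(c,\dots,c)$, and put

$$y_{c,l}=\mathbf 1_{l+1,c}-\mathbf 1_{l+1,0}\qquad(1\le c<q,\ 1\le l<k).$$

These vectors are independent modulo $V$, because an element of $V$ is determined by its first attribute block. The required positive sums are obtained by changing entries of $(0,\dots,0)$. The negative sums are obtained by changing entries of $(c,\dots,c)$ to 0. Lemma A.3 gives $\Pi\ge q\,\chi(k-3)^{q-1}$. With (5), this completes part 3.

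#### A.3.3 A Background for Arbitrary Attributes

When the $q_i$ differ, the diagonal background is unavailable. We construct a substitute.

**Classes.** We may partition the categories of each attribute into classes. A law on tuples of classes with the correct marginal masses becomes balanced when spread uniformly within each tuple. Its space $V$ then contains $\mathbf 1_{i,c}-\mathbf 1_{i,c'}$ whenever $c,c'$ share a class. So, modulo $V$, we can calculate with classes as if they were categories.

**Groups.** Divide the attributes with $q_i\ge4$ into consecutive triples $\{1,2,3\},\{4,5,6\},\dots$. Divide the attributes with $q_i\in\{2,3\}$ into pairs of equal size. At most four attributes remain ungrouped. Number the groups $b=1,\dots,N$, with the triples first.

Let $Q_b$ be the smallest attribute size in group $b$. Set $T_b=\lfloor Q_b/4\rfloor$ for a triple and $T_b=1$ for a pair. Then $T_b$ is nonincreasing and $Q_b\le7T_b$. Put $T=\sum_bT_b$. Assign to each group its own $T_b$ basis vectors of $\mathbb R^T$, starting with $e_1,\dots,e_{T_1}$ for the first group.

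**Labels.** We define the classes by labeling categories.

- In a triple, for each assigned basis vector $e$, give each of the labels $e$ and $-e$ to $\lfloor q_i/Q_b\rfloor$ categories of each attribute $i$. Each such class has mass $\pi_i\in(1/(2Q_b),1/Q_b]$.
- In a pair with basis vector $e$, label one category of the first attribute $e$, and one category of the second attribute $-e$.
- Label all other categories 0. In every attribute, this class has mass at least $1/2$.

**The Background.** In a triple, take each pair of attributes $i<j$, with remaining attribute $l$, and each assigned basis vector $e$. Give each of the label patterns $(e,-e,0)$ and $(-e,e,0)$ on $(i,j,l)$ the mass

$$(\pi_i+\pi_j-\pi_l)/2>0.\tag{6}$$

Every nonzero class then has its required mass. The total mass used is at most $3T_b/Q_b\le3/4$. In a pair, give $(e,-e)$ mass $1/Q_b$. In either case, put the remaining mass on the all-zero pattern. Let $g_0$ be the product of these laws and the uniform laws of the ungrouped attributes.

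Let $X$ be the linear map that sends the unit vector of each class to its label.

**Claim.** *For $z$ in the span of the vectors $\mu(a)$,*

$$z\in V\iff Xz=0.\tag{7}$$

*Proof.* The map $X$ vanishes on $V$ by construction. Conversely, let a linear functional vanish on $V$, and write its value at $\mu(a)$ as $\sum_iF_i(a_i)$. The all-zero pattern lies in the support, so we may normalize every $F_i(0)$ to 0.

The other patterns give $F_i(e)=-F_j(-e)$ for distinct attributes of a group, whenever these labels occur. In a triple, it follows that all three $F_i$ agree and are odd. In a pair, the two nonzero classes have opposite values. The functional therefore factors through $X$, which proves (7). ∎

**Repeated Halving.** If $q_3\ge4$, the first triple realizes each of the $X$-values

$$2e_1,\qquad2e_{j+1}-e_j\quad(1\le j<T_1),\qquad-e_{T_1}.$$

Their only relation has weights proportional to $1,2,\dots,2^{T_1}$. Lemma A.2 and (7) give $\Pi\ge q_12^{T_1}$. This proves part 2, since the case $q_3<4$ asks only for $\Pi\ge q_1$. It also shows that $T_1=O(\ln\Pi)$ whenever $N\ge1$.

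**Chaining Matrices.** Put $n_c=|\{b:T_b\ge c\}|$. Let $y_{c,b}$ be a vector $\mu(a)$ whose $X$-value is the $c$th basis vector of group $b$. Each group can independently realize zero or any of its signed basis vectors. Lemma A.3 therefore applies to the levels with $n_c\ge3$.

By (5), $n\ln(7n)=O(1+\ln\chi(n-2))$ for $n\ge3$. There are $T_1$ levels in all, so

$$\sum_bT_b\ln(7b)\le\sum_{c\le T_1}n_c\ln(7n_c)=O(T_1+\ln\Pi)=O(\ln\Pi).\tag{8}$$

#### A.3.4 Long Paths

**Lemma A.4.** *If $T\ge2$ and $L=\lfloor q_2/(100T)\rfloor\ge2$, then $\Pi\ge q_1L^{T-1}$.*

*Proof.* Since $q_2\ge400$, neither of the first two attributes belongs to a pair. Each signed basis vector can therefore be realized by one nonzero label in attributes $3,\dots,k$. We use the last attribute of its triple, or the appropriate member of its pair.

*One path.* Choose $t_0<\dots<t_{2L}$ as follows. For even $l$, set $t_l=l/q_2$. For odd $l$, choose a multiple of $1/q_1$ strictly between its neighbors. This is possible because $q_1\ge q_2$.

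For $1\le l<2L$, carve a new class $Y_l$ of mass $t_{l+1}-t_{l-1}$ out of a zero class. Use attribute 2 for odd $l$ and attribute 1 for even $l$. Each of these masses corresponds to a whole number of categories. The new classes still have label 0. Let $Y_0=Y_{2L}$ denote what remains of the zero class of attribute 1 after all carving.

For $1\le l\le2L$, *edge $l$* is a tuple of classes that uses $Y_{l-1}$ and $Y_l$ in the first two attributes and has mass $t_l-t_{l-1}$. The edges fill the new classes exactly. Their total mass is $2L/q_2$.

*All paths.* For each $1\le j<T$ and each sign $\varsigma$, make a copy of this path using fresh new classes. In attributes $3,\dots,k$, its odd edges realize $\varsigma e_{j+1}$, its second edge realizes $\varsigma e_j$, and its other edges have all labels 0. The total mass of the paths is at most $4TL/q_2\le1/25$, so there is room for all new classes.

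*Completing the background.* For a basis vector $e$ of group $b$, the paths use equal masses of the labels $e$ and $-e$. This common mass is at most

$$2L/q_2\le1/(50T)<1/(2Q_b).$$

It is taken from classes of mass exactly $1/Q_b$. The residual masses of all nonzero classes are therefore still symmetric under a change of sign, and they still lie in $(1/(2Q_b),1/Q_b]$.

Repeat the background construction with these residual masses, applying (6) separately to each basis vector. In each group, the nonzero patterns use mass at most $3/4$, while at least $24/25$ is available. Take the product of the normalized group laws, scale it to the available mass, and add the paths. This is a new balanced background. Its support consists of the old class patterns, with reduced zero classes, and the path edges. Let $V'$ be its span.

*Relations.* A combination of path edges vanishes on all new classes exactly when its coefficients alternate along each path. The alternating sum along path $(j,\varsigma)$ has $X$-value $\varsigma(Le_{j+1}-e_j)$. Combine this with (7). For any linear combination $z$ of profile vectors that vanishes on the new classes,

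$$z\in V'\iff Xz\in\operatorname{span}\{Le_{j+1}-e_j:1\le j<T\}.$$

Choose two profiles that avoid the new classes and have $X$-values $e_1$ and $-e_T$. Their relations modulo $V'$ are exactly the multiples of $(1,L^{T-1})$. Lemma A.2 finishes the proof. ∎

#### A.3.5 Completing the Lower Bound

Since $\Pi\ge q_1\ge2$, it suffices to prove $\ln K=O(\ln\Pi)$ for $k\ge3$. Put $s=\sum_{i\ge3}(q_i-1)$.

If there are no groups, then $k\le4$ and $q_3\le3$. Hence $s\le4$ and $K\le(q_1+4)^4$, as required.

Otherwise, $k\le3N+4\le7N$. For $i\ge3$, the index $b=\lceil i/7\rceil$ satisfies $b\le N$ and $3b\le i$. If group $b$ is a triple, then $q_i\le q_{3b}=Q_b$. If it is a pair, fewer than $3b$ attributes have size at least 4, so $q_i\le3$. In both cases $q_i\le7T_b$. Consequently,

$$s\le49T,\qquad\sum_{i\ge3}q_i\ln i\le49\sum_bT_b\ln(7b).\tag{9}$$

Now factor

$$K=\binom{q_2-1+s}{s}\cdot\frac{s!}{\prod_{i\ge3}(q_i-1)!}.$$

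Since $\sum_{i\ge3}i^{-2}\le1$, the multinomial theorem bounds the second factor by $\prod_{i\ge3}i^{2(q_i-1)}$. Its logarithm is $O(\ln\Pi)$ by (8) and (9).

The first factor is at most $\binom{q_2+49T}{49T}$. Its logarithm is therefore at most $49T\ln\big(e(1+q_2/T)\big)$. There are three cases.

- If $T=1$, this is $O(\ln q_1)=O(\ln\Pi)$.
- If $q_2<200T$, it is $O(T)$, which is $O(\ln\Pi)$ by (8).
- Otherwise, it is $O((T-1)\ln L)$, which is $O(\ln\Pi)$ by Lemma A.4.

This proves part 4. ∎

### A.4 Proof of Thm. 3.5

**Upper Bound.** Put $\eta=(d/(\rho m))^{1/3}$. We may assume $\eta\le1/2$. Announce $g^*$, and set $w=g^*/p$ and $M=1/(4\eta\rho)$. Keep each example independently with probability $\min\{1,w/M\}$. We have

$$\mathbf E_p(w-M)_+\le\mathbf E_pw^2/(4M)=\eta.$$

The profile law of a kept example is therefore within total variation $\eta$ of $g^*$. The probability of keeping an example is at least $(1-\eta)/M\ge2\eta\rho$. As in A.2, the risk is $O\big(\eta+\sqrt{d/(\eta\rho m)}\big)=O(\eta)$.

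**Lower Bound.** By the assumed range of $m/d$, the vertex in §4 has an entry $\gamma=v(a_0)$ with

$$\gamma\le(d/m)^{1/3}\le2\gamma.$$

Use (1) with $x=\gamma$. Then $\rho\ge1/2$, $p(a_0)=\gamma^2$, and the only available goal is $v$. Fix a method. The law of its first stage does not depend on the task.

Suppose $\mathbf{Pr}(|J|\le16m\gamma)\ge1/2$. Lemma A.1 with $f=1$ and $b=\gamma/23$ then gives risk at least $\gamma/92$.

Suppose instead that this probability is below $1/2$. By Markov's inequality, the sample contains at most $4m\gamma^2$ examples with profile $a_0$, with probability at least $3/4$. So, with probability at least $1/4$, this profile makes up less than a fraction $\gamma/4$ of the kept examples.

Let humans score 0, and take two models with scores $\mathbf 1\{A=a_0\}$ and $\gamma/2$. On the event above, unweighted minimization selects the first model, whose excess under $v$ is $\gamma/2$. The risk is at least $\gamma/8$.

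In both cases the risk is $\gtrsim(d/m)^{1/3}$. The bound on $R_{\rm all}$ follows from Thm. 3.1. ∎
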